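# On the Least Possible Separability of Classes at a Given Cross-Entropy Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das and Chaudhuri measure how well a network separates two classes by the probability that a squared inter-class distance in feature space exceeds $\gamma$ times a squared intra-class distance. Under statistical assumptions, they bound this probability from below by a function of the cross-entropy loss. We ask for the best bound that holds without these assumptions, when the probability is averaged over the two classes. Near $\gamma=1$ its size is set by the feature dimension $n$, whatever the loss and the number of classes. We relate it to spherical codes and show that it equals $(1+o(1))/n$ for $0<\gamma-1\ll n^{-2/3}$. Our main result computes the limit of $n$ times the best bound at $\gamma=1-s/n$ for every $s\ne0$. The limit is an explicit function with five pieces, and it jumps from $1$ to $(3+2\sqrt2)/4$ at $s=0$. At the jump itself we locate the answer between these two constants. It follows that the nearest-neighbour rule with one example per class has worst-case accuracy $\Theta(1/n)$ in $\mathbb R^n$.

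## 1 Introduction

Classifiers are usually trained with a Softmax layer and the cross-entropy loss, and their features are then often compared by Euclidean distance. This presumes that a point tends to lie closer to its own class than to another class. Das and Chaudhuri [4] bounded the probability of this event from below in terms of the loss. Their bound improves as the loss falls and as the number of classes grows. It assumes a particular law for the predicted probabilities, fixed ratios among the wrong-class probabilities, and Gaussian last-layer weights. We ask what the best bound is when nothing of this kind is assumed.

Later work on neural collapse [12, 9] describes features at or near the optimum of training, and its theorems constrain norms as well as the loss. In the other direction, classes can be arranged so that distances are misleading, as in the anti-learning examples of [7]. Bleakley and Ramdas [3] recently showed that the probability in question can be below $1/2$ even on the line. There is also a finite version of the problem, the sphericity of $K_{m,m}$, in which every inter-class distance must be smaller than every intra-class distance. For two classes of $m$ points this needs dimension at least $m$, and dimension about $3m/2$ suffices (see [10] and [2, Theorem 2]). These finite results use one common distance threshold and allow no exceptional triples. We know of no earlier lower bound of the right order for arbitrary distributions.

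Our results are as follows. **Theorem 1** shows that the features of a wide network can be changed, with its last layer and outputs kept fixed, so that the probability is $O(1/n)$ for all pairs of classes at once. **Theorem 2** shows that this order is the worst possible, by bounding the worst case from both sides in terms of spherical codes. **Theorem 3** gives an asymptotically sharp, dimension-free bound for $\gamma$ slightly below $1$. **Theorem 4**, the main result, determines the transition between these two regimes. **Theorem 5** treats $\gamma=1$ and the accuracy of the nearest-neighbour rule.

## 2 Problem Description and Preliminaries

A *model* with $C\ge2$ equally likely classes and $n\ge2$ features consists of feature laws $P_0,\dots,P_{C-1}$ on $\mathbb R^n$, weights $\mathbf a_j\in\mathbb R^n$ and biases $b_j$. The output for a feature vector $\phi$ and the loss of the model are
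$$\widehat y^{(j)}(\phi)=\frac{\exp(\mathbf a_j^T\phi+b_j)}{\sum_i\exp(\mathbf a_i^T\phi+b_i)},\qquad -\frac1C\sum_c\int\log\widehat y^{(c)}\,dP_c .$$
We require only that no two classes have a common atom. Without this, two classes could sit at a single point and every comparison would be a tie. As in [4], $A_c$ is the matrix with rows $\mathbf a_j-\mathbf a_c$, $j\ne c$. Its kernel does not depend on $c$ and has dimension at least $n-C+1$.

Write $d(z,w)=\|z-w\|^2$. Given two laws $P,Q$, choose one of them by a fair coin. Independently draw $Z$ and $Z^+$ from the chosen law and $Z^-$ from the other. Put $D^\pm=d(Z,Z^\pm)$ and
$$p_\gamma(P,Q)=\mathbb P(D^->\gamma D^+),\qquad \bar p_\gamma(P,Q)=\mathbb P(D^-\ge\gamma D^+).$$
At $\gamma=1$, the first quantity is the average of the two probabilities that [4] tabulates for each pair of classes. The averaging matters. If one class is uniform on a sphere and the other sits at its centre, then one of the two probabilities is exponentially small and the other is $1$.

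For $L>0$, the best assumption-free bound is
$$b^*(\gamma,L)=\inf\{p_\gamma(P_c,P_{c'}) : \text{models with loss at most }L,\ c\ne c'\}.$$
It also depends on $n$ and $C$. Our upper bounds rest on the familiar fact that the Softmax layer ignores $\ker A_c$.

**Lemma 1.** *Take a model, and for each class $c$ a finitely supported random vector $\xi_c\in\ker A_c$. Add an independent copy of $R\xi_c$ to each feature vector of class $c$.*

1. *The outputs are unchanged, and for all but countably many $R$ the result is a model.*
2. *As $R\to\infty$, the upper limit of the probability of $D^->\gamma D^+$, with $Z$ in class $c$ and $Z^-$ in class $c'$, is at most $\mathbb P\big(d(\xi_c,\xi_{c'})\ge\gamma\,d(\xi_c,\xi_c')\big)$. Here $\xi_c'$ is a copy of $\xi_c$ and the three vectors are independent.*
3. *For all $C$, all $L>0$ and all finitely supported $P,Q$ on $\mathbb R^{n-1}$, we have $b^*(\gamma,L)\le\bar p_\gamma(P,Q)$.*

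**Proof:** A vector of the kernel shifts all logits equally. A common atom requires $\phi+R\xi=\phi'+R\xi'$ for old atoms $\phi\ne\phi'$, and each of the countably many quadruples $(\phi,\phi',\xi,\xi')$ excludes at most one $R$. Part 2 follows on dividing the features by $R$. For part 3, start with class $c$ at the point $ce_1$, and let $\mathbf a_j=2\lambda je_1$ and $b_j=-\lambda j^2$. The logits are $\lambda(c^2-(j-c)^2)$, so the loss tends to $0$ as $\lambda\to\infty$. The kernel has dimension $n-1$, and parts 1 and 2 apply. ∎

For $0\le\alpha<1$, let $M(n,\alpha)$ be the largest number of unit vectors in $\mathbb R^n$ with pairwise inner products at most $\alpha$. The vectors $\pm e_i$ give $M(n,\alpha)\ge2n$, and random sign vectors give $M(n,\alpha)\ge\lfloor e^{\alpha^2n/4}\rfloor$. We use two published results.

**Fact 1** (Balla [1, Corollary 2 and Remark 4], the second part using codes of Sidelnikov [13]). *If $0\le\alpha=o(n^{-2/3})$, then $M(n,\alpha)=(2+o(1))n$. For some constant $K$ and infinitely many $n$, $M(n,Kn^{-2/3})=\Omega(n^{4/3})$.*

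**Fact 2** (Motzkin and Straus [11]). *In a finite graph with independence number at most $M$, two independent, identically distributed vertices are equal or adjacent with probability at least $1/M$.*

## 3 Main Results

All proofs are given in the Supplementary Material. We begin with what the outputs of a network fail to determine.

**Theorem 1.** *Take any model, and let $k=\dim\ker A_c$ and $\varepsilon>0$. There is a model with the same last layer and the same joint law of label and output in which, for every ordered pair of classes, the inter-class distance exceeds the intra-class distance with probability at most*
$$\frac1{\lfloor k/2\rfloor+1}+\varepsilon .$$

Any assumption about the outputs or the weights alone survives this change. The proof of Theorem 4 in [4] also holds the distance vectors fixed while $A_c$ is drawn at random. Theorem 1 shows that this independence cannot be omitted.

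Spherical caps can have exponentially small measure, so one might expect far worse examples. The next theorem rules them out when $\gamma$ is close to $1$.

**Theorem 2.** *Let $0<\eta\le1/10$ and suppose that $\alpha=800\eta^{-2}(|\gamma-1|+1/n)<1$. Then*
$$b^*(\gamma,L)\ge\frac{2(1-\eta)^3}{M(n,\alpha)}.$$
*Conversely, for every $\gamma>1$ and $0\le\alpha'<(\gamma-1)/(\gamma+1)$,*
$$b^*(\gamma,L)\le\frac2{M(n-1,\alpha')}.$$

Thus, once $\gamma-1\ge1/n$, finding the worst case amounts to finding the largest spherical code, up to a constant factor in the permitted inner product.

**Corollary 1.** *If $0<\gamma-1=o(n^{-2/3})$, then $b^*(\gamma,L)=(1+o(1))/n$. The exponent is best possible: for some $K$ and infinitely many $n$, $b^*(1+Kn^{-2/3},L)=O(n^{-4/3})$. For fixed $\gamma>1$, $b^*(\gamma,L)$ is exponentially small in $n$.*

On the other side of $\gamma=1$, the dimension drops out.

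**Theorem 3.** *There is an absolute constant $K$ such that $b^*(1-t,L)\ge t-Kt^{4/3}$ for all $0<t<1$ and all $n$. If $n\ge2/t$, then also $b^*(1-t,L)\le t/(1-t)$.*

The two regimes meet when $1-\gamma$ has order $1/n$. Our main theorem describes this window.

**Theorem 4.** *For every fixed $s\ne0$, we have $n\,b^*(1-s/n,L)\to\Psi(s)$ as $n\to\infty$, where*
$$\Psi(s)=\begin{cases}
1,& s<0,\\[2pt]
\dfrac{3+2\sqrt2}{4},& 0<s\le\dfrac{2+\sqrt2}{4},\\[8pt]
s+\dfrac{s}{4s-2},& \dfrac{2+\sqrt2}{4}\le s\le\dfrac{9+\sqrt{17}}{8},\\[8pt]
2,& \dfrac{9+\sqrt{17}}{8}\le s\le2,\\[8pt]
s,& s\ge2 .
\end{cases}$$

The extremal configurations change with $s$. For $s<0$, both classes can be taken to be cross-polytopes. In the second and third ranges, one class is a simplex and the other is a cross-polytope. In the last two, both are simplices. Section 4 describes these configurations.

It remains to consider the point of the jump. Let $\operatorname{Acc}(P,Q)=\mathbb P(D^->D^+)+\frac12\mathbb P(D^-=D^+)$. This is the accuracy, studied in [3], of the nearest-neighbour rule with one example from each class.

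**Theorem 5.** *As $n\to\infty$,*
$$1-o(1)\le n\,b^*(1,L)\le\frac{3+2\sqrt2}{4}+o(1).$$
*If $L\ge\log C$, then $n\,b^*(1,L)\to1$. The displayed bounds also hold for $n\inf_{P,Q}\operatorname{Acc}(P,Q)$, where the infimum is over all pairs of laws on $\mathbb R^n$.*

In particular, for independent $X,X'\sim P$ and $Y,Y'\sim Q$ with no common atom,
$$\mathbb P(\|X-Y\|>\|X-X'\|)+\mathbb P(\|X-Y\|>\|Y-Y'\|)\ge\frac{2-o(1)}n,$$
and the constant $2$ is best possible. For $\gamma=1$ and small loss we do not determine the exact constant. Our two bounds differ by a factor of less than $1.46$.

**Dependence on the loss and the number of classes:** The lower bounds hold for any two laws with no common atom, and Lemma 1 supplies the upper bounds for every $L>0$ and $C\ge2$. All error terms are therefore uniform in $L$ and $C$. In Theorem 4, for example, the loss may tend to zero and the number of classes to infinity at any rate.

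## 4 Examples

We give exact computations in place of training experiments. A regular simplex with $m$ vertices and squared edge length $2$ spans $m-1$ dimensions and has squared circumradius $1-1/m$. A cross-polytope in $\mathbb R^k$ is the set of $2k$ vectors $\pm e_i$. All polytopes below are centred at the origin and all laws are uniform.

**A. Two simplices.** Place two such simplices in orthogonal subspaces of $\mathbb R^{2m-2}$. Then $D^-=2-2/m$, and $D^+=2$ unless $Z^+=Z$. Hence $\bar p_\gamma=1/m$ for $\gamma>1-1/m$.

**B. A simplex and a cross-polytope.** Place the simplex in $\mathbb R^{m-1}$ and a cross-polytope in an orthogonal $\mathbb R^{n-m}$. This arrangement gives Maehara's upper bound on the sphericity of complete bipartite graphs [10]. Here $D^-=2-1/m$, and $D^+\ge2$ unless $Z^+=Z$. Hence, for $\gamma>1-1/(2m)$,
$$\bar p_\gamma=\frac1n\varphi\Big(\frac mn\Big),\qquad\text{where }\varphi(u)=\frac1{2u}+\frac1{4(1-u)}.$$

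**C. A code and its negative.** Let one class be a set of $M$ unit vectors with inner products at most $\alpha'$, and let the other be its negative. Unless $Z^+=Z$ or $Z^-=-Z$, we have $D^+\ge2-2\alpha'$ and $D^-\le2+2\alpha'$. Hence $\bar p_\gamma\le2/M$ for $\alpha'<(\gamma-1)/(\gamma+1)$.

**D. Two cross-polytopes.** Place them in orthogonal subspaces of dimensions $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Then $D^->D^+$ exactly when $Z^+=Z$, so $p_1=(1+o(1))/n$. Most comparisons are ties, so Lemma 1 does not transfer this value to small loss.

The table applies Theorem 1 to the two image networks of [4]. The last column can be reached, up to $\varepsilon$, without changing any last-layer weight or any output.

| Dataset | $n$ | $C$ | Loss | Lower bound in [4] | Upper bound for the altered features |
|---|---|---|---|---|---|
| MNIST | 128 | 10 | 0.0298 | 0.7251 | $1/60$ |
| CIFAR-10 | 512 | 10 | 0.4516 | 0.5750 | $1/252$ |

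## 5 Conclusions

Any two classes in $\mathbb R^n$ are separated, in the sense of [4], with probability at least about $1/n$. A small cross-entropy loss does not improve this order. We found the exact first-order constant throughout the window $\gamma=1-s/n$, except at $s=0$, where the constant for small loss remains open. These are worst-case statements, and we do not claim that training produces the extremal features. Our lower bounds also become effective only for very large $n$ or very small $t$, so better non-asymptotic constants would be useful.

## 6 Supplementary Material

### 6.1 Proof of Theorem 1

Let $m=\lfloor k/2\rfloor+1$. We may assume $m\ge2$. Choose unit vectors $v_1,\dots,v_m\in\mathbb R^{m-1}$ with pairwise inner products $-1/(m-1)$, and distinct unit vectors $\omega_0,\dots,\omega_{C-1}$ in the positive quadrant of $\mathbb R^2$. Embed $\mathbb R^{m-1}\otimes\mathbb R^2$ isometrically in $\ker A_c$, and let $\xi_c$ be uniform on the $m$ unit vectors $v_i\otimes\omega_c$.

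Distinct points of one class have inner product $-1/(m-1)$. Points of different classes have inner product $\langle v_i,v_j\rangle\langle\omega_c,\omega_{c'}\rangle>-1/(m-1)$. Thus $d(\xi_c,\xi_{c'})\ge d(\xi_c,\xi_c')$ only when $\xi_c'=\xi_c$, which has probability $1/m$. Lemma 1 completes the proof. ∎

### 6.2 Proof of Theorem 2 and Corollary 1

**Reduction to finite supports.** Suppose that $P,Q$ have no common atom, and take the empirical laws of $j$ independent samples from each. Their supports are almost surely disjoint, and their expected $p_\gamma$ is at most $p_\gamma(P,Q)+1/j$. It therefore suffices to prove all our lower bounds on $p_\gamma$ for laws with disjoint finite supports $\mathcal X$ and $\mathcal Y$.

For such laws, put $p=p_\gamma(P,Q)$, which is positive, and $\mu=(P+Q)/2$. Let $\sigma_z=1$ on $\mathcal X$ and $\sigma_z=-1$ on $\mathcal Y$. The next lemma says that a small $p$ forces almost all distances to be nearly equal. It starts from the nonnegativity of the squared maximum mean discrepancy [5], which [3] uses to build a randomized classifier.

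**Lemma 2.** *Let $0<\eta\le1/10$, $\delta\ge p+|\gamma-1|$ and $\rho=200\delta/\eta^2<1/4$. After a scaling and a translation, there is a set $G\subseteq\mathcal X\cup\mathcal Y$ with the following properties. Call $w$* typical *for $z$ if $|d(z,w)-2|\le\rho$. Call $(z,w)\in G^2$* extreme *if $\sigma_z\sigma_w\langle z,w\rangle>3\rho$, and let $\chi$ be the $\mu\otimes\mu$-measure of the extreme pairs.*

*(a) $P(G),Q(G)\ge1-\eta$, and $|\|z\|^2-1|\le\rho$ for $z\in G$. In particular, $(z,z)$ is extreme.*

*(b) For $z\in G$, the points not typical for $z$ have $(P+Q)$-measure at most $\eta$.*

*(c) If $(z,w)$ is extreme, then $w$ is not typical for $z$. Moreover, $p\ge2(1-\eta)\chi$.*

*(d) A subset of $G$ with no extreme pair of distinct points has at most $M(n,4\rho)$ elements.*

**Proof:** Let $X,X'\sim P$ and $Y,Y'\sim Q$ be independent. Scale so that $2$ is a median of $d(X,Y)$. Put $f(u)=u/(2+u)$ and $F=f\circ d$. The kernel
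$$1-F(z,w)=\int_0^\infty2e^{-2\lambda}e^{-\lambda\|z-w\|^2}\,d\lambda$$
is positive semidefinite. Integrating it against $(P-Q)\otimes(P-Q)$ gives $\mathbb E[f(D^-)-f(D^+)]\ge0$.

The difference $f(D^-)-f(D^+)$ is always at most $1$, and it is at most $|\gamma-1|$ when $D^-\le\gamma D^+$. Its positive part thus has mean at most $\delta$. Since its mean is nonnegative,
$$\mathbb E|f(D^-)-f(D^+)|\le2\delta .$$
The same bound holds conditionally on one of the two classes, say $\mathbb E|F(X,Y)-F(X,X')|\le2\delta$. Using it twice gives $\mathbb E|F(X,Y)-F(X',Y')|\le4\delta$. These two variables are independent with median $1/2$, and a median minimizes the mean absolute deviation. Hence
$$\mathbb E|f(D^-)-\tfrac12|\le4\delta,\qquad\mathbb E|f(D^+)-\tfrac12|\le6\delta .$$

Let $g(z)=\int|F(z,w)-\frac12|\,d(P+Q)(w)$, so that $\int g\,d(P+Q)\le20\delta$. Put $G=\{z\in\mathcal X\cup\mathcal Y:g(z)\le20\delta/\eta\}$. Markov's inequality gives $P(G),Q(G)\ge1-\eta$. Since $|u-2|>\rho$ implies $|f(u)-\frac12|>\rho/10$, it also gives (b).

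Any two points of $G$ have a common typical point, so $d\le4(2+\rho)\le9$ on $G^2$. There we have $|d-2|=2(d+2)|F-\frac12|\le22|F-\frac12|$. Move the origin to the mean of $\nu=P(\cdot\mid G)$, and let $v=\int\|w\|^2d\nu(w)$. For $z\in G$,
$$\big|\|z\|^2+v-2\big|=\Big|\int(d(z,w)-2)\,d\nu(w)\Big|\le\frac{440\delta}{\eta(1-\eta)}\le\frac\rho4 .$$
Averaging over $\nu$ gives $|v-1|\le\rho/8$, and (a) follows.

By (a), an extreme pair has $d<2-4\rho$ if it lies within a class, and $d>2+4\rho$ otherwise. This is the first claim of (c). Since $\gamma\le1+\rho$, we have $\gamma(2-4\rho)<2-\rho$ and $\gamma(2+\rho)<2+4\rho$. So $D^->\gamma D^+$ holds on each of the following disjoint events:

- $(Z,Z^+)$ is extreme and $Z^-$ is typical for $Z$;
- $(Z,Z^-)$ is extreme and $Z^+$ is typical for $Z$.

By (b), their probabilities sum to at least $2(1-\eta)\chi$. This proves (c).

For a set as in (d), the unit vectors $\sigma_zz/\|z\|$ have pairwise inner products at most $3\rho/(1-\rho)\le4\rho<1$. ∎

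We now prove Theorem 2. The passage from Turán-type theorems to inequalities for random vectors goes back to Katona [6]; see also [8]. The claimed lower bound is at most $1/n$, so we may assume $p\le1/n$. Apply Lemma 2 with $\delta=|\gamma-1|+1/n$, so that $4\rho=\alpha$. Fact 2, applied to the graph of extreme pairs and the law $\mu(\cdot\mid G)$, gives $\chi\ge(1-\eta)^2/M(n,\alpha)$. Part (c) then gives the lower bound. The upper bound is Example C with Lemma 1.

For Corollary 1, take $\alpha'=0$ to get $b^*\le1/(n-1)$. The matching lower bound follows from Fact 1 on letting $n\to\infty$ and then $\eta\to0$. The other two claims follow from the lower bounds on $M$ in Section 2. ∎

### 6.3 Proof of Theorem 3

For the upper bound, use Example A with $m=\lceil1/t\rceil-1$ and Lemma 1.

For the lower bound, let $\gamma=1-t$. We may assume that $p\le t$ and, by enlarging $K$, that $t$ is below a small absolute constant. Apply Lemma 2 with $\delta=2t$ and $\eta=t^{1/3}$, so that $\rho=400t^{1/3}$. Let $\mathbb E'$ refer to the laws $P(\cdot\mid G)$ and $Q(\cdot\mid G)$. The quantity $\mathbb E'[D^--D^+]$ is the squared distance between their means. Hence, by (b),
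$$\mathbb E'[D^--\gamma D^+]\ge t\,\mathbb E'D^+\ge t(2-\rho)(1-2\eta).$$

On $G$ we always have $D^-\le4+4\rho\le5$. If $(Z,Z^-)$ is not extreme, then $D^-\le2+8\rho$. If $(Z,Z^+)$ is not extreme, then $D^+\ge2-8\rho$. In either case $D^--\gamma D^+\le2+14\rho$. Under the original laws, both pairs are extreme with probability at most $2\eta\chi\le2\eta p$, by (b) and (c). Conditioning on $G$ multiplies probabilities by at most $(1-\eta)^{-3}$, so
$$\mathbb E'[D^--\gamma D^+]\le(1-\eta)^{-3}(2+14\rho+10\eta)\,p .$$
The two displays give $p\ge(1-O(t^{1/3}))\,t$. ∎

### 6.4 Proof of Theorem 4

The case $s<0$ is part of Corollary 1. Fix $s>0$, and put $t=s/n$ and $\gamma=1-t$. The function $\varphi$ of Example B is convex on $(0,1)$, with minimum $(3+2\sqrt2)/4$ at $2-\sqrt2$. For $s\ge(2+\sqrt2)/4$, the value $\varphi(1/(2s))=s+s/(4s-2)$ increases with $s$, exceeds $s$, and equals $2$ at $s=(9+\sqrt{17})/8$. Therefore
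$$\Psi(s)=\min\Big\{\max(2,s),\ \varphi\Big(\min\Big(2-\sqrt2,\frac1{2s}\Big)\Big)\Big\}.\tag{1}$$

Example A is available in $\mathbb R^{n-1}$ whenever $m\le n/2$ and $m<n/s$. Example B is available whenever $m<n$ and $m<n/(2s)$. With Lemma 1, they give $\limsup n\,b^*\le\Psi(s)$.

For the lower bound we will extract a matrix to which the following lemma applies. Its proof is at the end of this subsection. We write $J$ for the all-ones matrix and $h(U)=\sum_{z\in U}h_z$. Matrix norms are operator norms, and $\ge$ between vectors or matrices is entrywise.

**Lemma 3.** *Along a sequence $n\to\infty$, let $N$ and $H=I-W$ be symmetric matrices indexed by $U_1\sqcup U_2$, where $m_i=|U_i|$ and $m_i/n\to u_i\in(0,\infty)$. Suppose that:*

- *$W\ge0$ has zero diagonal;*
- *$\operatorname{rank}N\le n+2$, and $h^TNh\ge0$ whenever $h(U_1)=h(U_2)$;*
- *$\|H-N-\frac t2J\|\to0$, where $t=s/n$ and $s>0$ is fixed.*

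*Then $\frac12(u_1^{-1}+u_2^{-1})\ge s$. If $u_1+u_2>1$, then, after possibly exchanging the indices,*
$$u_1\le\frac1{2s}\qquad\text{and}\qquad u_1+\frac{u_2}2\le1 .$$

Take a sequence of pairs with disjoint finite supports along which $n\to\infty$ and $np\to\ell<\infty$. We must show that $\ell\ge\Psi(s)$. Fix $0<\eta\le1/10$ and apply Lemma 2 with $\delta=p+t$, so that $\rho=O(1/n)$. Implied constants may depend on $s$, $\ell$ and $\eta$, and $n$ is taken large.

**Step 1: a threshold for each point.** Let $\zeta=\sqrt{2p/\eta}=O(n^{-1/2})$. Let $G'$ be the set of $z\in G$ with $\mathbb P(D^->\gamma D^+\mid Z=z)\le\zeta^2$. By Markov's inequality, $P(G'),Q(G')\ge1-2\eta$.

For $z\in G'$, let $r_z$ be the largest number with $\mathbb P(D^-\ge r_z\mid Z=z)\ge\zeta$. Maximality, and the independence of $D^+$ and $D^-$ given $Z$, yield
$$\mathbb P(D^->r_z\mid Z=z)\le\zeta,\qquad\mathbb P(\gamma D^+<r_z\mid Z=z)\le\zeta .$$
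Together with Lemma 2(b), these imply $|r_z-2|\le\rho$.

Say that $w$ is *misplaced* for $z$ if it is in the other class and $d(z,w)>r_z$, or in the same class and $\gamma d(z,w)<r_z$. Call a pair in $G'$ *faulty* if either point is misplaced for the other. The faulty pairs have $\mu\otimes\mu$-measure at most $2\zeta$.

**Step 2: a large set with no extreme pairs and few faulty pairs.** Define a symmetric matrix $T$ on $G'$ with unit diagonal. Off the diagonal, let $T_{zw}$ be $1+\eta$ for extreme pairs, $n^{-3/4}$ for faulty pairs that are not extreme, and $0$ otherwise. Let $\pi$ minimize $\pi^TT\pi$ among nonnegative vectors of total weight $1$ on each class, and let $q$ be the minimum. Comparison with $P(\cdot\mid G')+Q(\cdot\mid G')$, and Lemma 2(c), give
$$q\le\frac{4\big((1+\eta)\chi+2\zeta n^{-3/4}\big)}{(1-2\eta)^2}\le\frac{2p}{(1-4\eta)^4}+o(1/n).\tag{2}$$

If $v$ is supported on $\operatorname{supp}\pi$ and sums to zero on each class, then minimality gives $v^TTv\ge0$. We use this twice.

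First, the support contains no extreme pair $z\ne z'$ within a class. Otherwise $v=e_z-e_{z'}$ would give $v^TTv=-2\eta$. So the extreme pairs of distinct points form a bipartite graph on the support.

Second, the neighbourhoods of the points of $\mathcal Y$ in this graph are nested. Otherwise there are edges $xy$ and $x'y'$ with non-edges $xy'$ and $x'y$. Then $v=e_x-e_y-e_{x'}+e_{y'}$ gives $v^TTv\le-4\eta+4n^{-3/4}<0$.

Delete from the support each $y\in\mathcal Y$ whose neighbourhood has $\pi$-weight greater than $\sqrt q$. These points have total weight at most $\sqrt q$. Next delete the largest neighbourhood of a remaining $y$, which also has weight at most $\sqrt q$. No edges remain, so at most $3n$ points remain, by Lemma 2(d) and Fact 1. Finally delete the points of weight less than $\eta/n$.

Let $U_1\subseteq\mathcal X$ and $U_2\subseteq\mathcal Y$ be the surviving sets, with sizes $m_1,m_2\le3n$. Each has weight at least $1-4\eta$, so the Cauchy–Schwarz inequality gives
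$$q\ge\sum_z\pi_z^2\ge(1-4\eta)^2\big(m_1^{-1}+m_2^{-1}\big).$$
By (2), we may pass to a subsequence on which $m_i/n\to u_i\in(0,3]$ and
$$\tfrac12\big(u_1^{-1}+u_2^{-1}\big)\le(1-4\eta)^{-6}\ell .\tag{3}$$
Each surviving faulty pair contributes at least $n^{-3/4}(\eta/n)^2$ to $q=O(1/n)$. Hence there are $O(n^{7/4})$ such pairs.

**Step 3: the matrices.** On $U_1\cup U_2$ define
$$N_{zw}=\sigma_z\sigma_w\Big(\frac{r_z+r_w+2t}4-\frac{d(z,w)}2\Big)=\sigma_z\sigma_w\big(\langle z,w\rangle+\beta_z+\beta_w\big),$$
where $\beta_z=(r_z+t)/4-\|z\|^2/2=O(1/n)$. The second expression shows that $\operatorname{rank}N\le n+2$, and that $h^TNh=\|\sum_zh_z\sigma_zz\|^2$ when $h(U_1)=h(U_2)$. It also gives $N_{zz}=1+O(1/n)$. Since no pair of distinct points is extreme, $N_{zw}\le O(1/n)$ for $z\ne w$.

Suppose that the pair $z,w$ is not faulty. Across classes we have $d(z,w)\le r_z$. Within a class we have $d(z,w)\ge(1+t)r_z\ge r_z+2t-\rho t$. The same bounds hold with $r_w$, so in both cases $N_{zw}\le-t/2+\rho t/2$.

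Set $H_{zz}=1$, and $H_{zw}=\min(N_{zw}+t/2,\,0)$ for $z\ne w$. The entries of $H-N-\frac t2J$ are $O(1/n)$ on the diagonal and on faulty pairs, and $O(n^{-2})$ elsewhere. Its squared Frobenius norm is therefore $O(n^{-1/4})$, and Lemma 3 applies.

If $u_1+u_2\le1$, the left side of (3) is at least $\max(2,s)$. Otherwise, after a possible exchange, it is at least $\varphi(u_1)$ with $u_1\le1/(2s)$ and $u_1<1$. By (1), it is at least $\Psi(s)$ in both cases. Letting $\eta\to0$ gives $\ell\ge\Psi(s)$. ∎

**Proof of Lemma 3.** Let $\epsilon\to0$ be a positive upper bound for $\|H-N-\frac t2J\|$. Call $h$ *balanced* if $h(U_1)=h(U_2)$. For balanced $h\ge0$,
$$\|h\|^2\ge h^THh\ge\tfrac t2\|h\|_1^2-\epsilon\|h\|^2.\tag{4}$$
Taking $h$ equal to $1/m_i$ on $U_i$ proves the first claim.

We note two more consequences of (4). Taking $h=e_x+e_y$ shows that $W_{xy}\le1+\epsilon$ for $x\in U_1$ and $y\in U_2$. Also $\|W\|=O(1)$. Indeed, any unit vector $h\ge0$ can be raised by a constant on one class to a balanced $h'$ of norm $O(1)$, and then $h^TWh\le h'^TWh'\le(1+\epsilon)\|h'\|^2$.

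Now assume $u_1+u_2>1$, and let $V=\ker N\cap\mathbf 1^\perp$. Then
$$\dim V\ge(u_1+u_2-1-o(1))n,\qquad\|Hg\|\le\epsilon\|g\|\quad(g\in V).\tag{5}$$
Every subspace of dimension $k$ contains a vector with entries in $[-1,1]$, at least $k$ of which are $\pm1$: take a vertex of its intersection with the cube. We call such a vector *flat*.

*(i) Removing the balance condition on one side.* Let $g\in V$ be flat and let $f=|g|$, taken entrywise. Then $Hf\le|g|-|Wg|\le|Hg|$, so $h^THf\le\epsilon\|h\|\|f\|$ for all $h\ge0$. Let $h\ge0$ and $\lambda\ge0$, and suppose that $h'=h+\lambda f$ is balanced. Then
$$h'^THh'=h^THh+(2h+\lambda f)^TH(\lambda f)\le h^THh+2\epsilon\|h'\|^2,$$
and (4) yields
$$h^THh\ge\tfrac t2\|h'\|_1^2-3\epsilon\|h'\|^2.\tag{6}$$

After passing to a subsequence and possibly exchanging the indices, we have $\Delta=f(U_2)-f(U_1)\ge0$. Apply (6) with $h=(\Delta/m_1)\mathbf 1_{U_1}$ and $\lambda=1$. This gives $\Delta^2/m_1\ge\frac t2(\dim V)^2-O(\epsilon n)$, so $\Delta=\Omega(n)$.

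For any $h\ge0$ with $h(U_1)\ge h(U_2)$, we can now take $\lambda=(h(U_1)-h(U_2))/\Delta$. Then $\|\lambda f\|=O(\|h\|)$ and $\|h'\|_1\ge2h(U_1)$. By (6),
$$h^THh\ge2t\,h(U_1)^2-O(\epsilon)\|h\|^2 .$$
The choice $h=\mathbf 1_{U_1}$ proves $u_1\le1/(2s)$.

Replace $H$ by $(H+\tau I)/(1+\tau)$, where $\tau$ is a sufficiently large constant multiple of $\epsilon$, and keep the notation $H=I-W$. We still have $\|W\|=O(1)$, and $\|Hg\|\le o(1)\|g\|$ on $V$. In addition, the entries of $W$ between $U_1$ and $U_2$ are now at most $1$, and
$$h^THh>t\,h(U_1)^2\quad\text{for all nonzero }h\ge0\text{ with }h(U_1)\ge h(U_2).\tag{7}$$
The new $H$ is positive semidefinite on balanced vectors, so it has at most one negative eigenvalue.

It remains to prove that $\dim V\le m_2/2+o(n)$. Fix $0<\theta<1/2$, and let $n$ be large in terms of $\theta$. Subscripts $1,2$ will denote blocks. The constants in $O(\theta)$ and $O(\theta n)$ below do not depend on $\theta$.

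*(ii) Most of $V$ is visible on $U_2$.* Diagonalize the form $\|g_2\|^2$ on $V$. This gives $V=V'\oplus V''$, with $\|g_2\|\ge\theta\|g\|$ on $V'$ and $\|g_2\|\le\theta\|g\|$ on $V''$. If $V''\ne0$, let $g\in V''$ be flat. Then $\|g_1\|_1\ge\|g_1\|^2\ge\frac12\|g\|^2$. Applying (7) to $(|g_1|,0)$ gives
$$\tfrac t4\|g\|^4\le g_1^TH_{11}g_1=g_1^T(Hg)_1+g_1^TW_{12}g_2=O(\theta)\|g\|^2 .$$
Hence $\dim V''\le\|g\|^2=O(\theta n)$.

*(iii) Eliminating $U_1$.* By (7), $g_1^TH_{11}g_1\ge|g_1|^TH_{11}|g_1|>0$ for every $g_1\ne0$. So the nonnegative matrix $W_{11}$ has spectral radius below $1$, and $H_{11}^{-1}=\sum_{j\ge0}W_{11}^j\ge0$. Put
$$R=H_{11}^{-1}W_{12}\ge0,\qquad S=I-W_{22}-W_{21}R .$$
The Schur complement $S$ has nonpositive off-diagonal entries, and
$$g^THg=g_2^TSg_2+(g_1-Rg_2)^TH_{11}(g_1-Rg_2).\tag{8}$$
In particular, $S$ has at most one negative eigenvalue.

Let $\psi\ge0$ be a vector on $U_2$, and let $\kappa\ge0$ satisfy $\|R\psi\|_1+\kappa\ge\|\psi\|_1$. Applying (7) and (8) to $(R\psi+\frac\kappa{m_1}\mathbf 1,\ \psi)$ gives
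$$\psi^TS\psi+\kappa^2/m_1\ge t\|\psi\|_1^2.\tag{9}$$

Let $U_0=\{y\in U_2:S_{yy}<\theta\}$ and $j=|U_0|$. Since $W_{xy}\le1$, we have $S_{yy}\ge1-\sum_xR_{xy}$. We may therefore use (9) with $\psi=\mathbf 1_{U_0}$ and $\kappa=\theta j$. This gives $tj^2\le\theta j+\theta^2j^2/m_1$. As $j\le m_2=O(m_1)$, it follows that $j=O(\theta n)$.

*(iv) Counting eigenvalues.* Let $S'$ be the principal submatrix of $S$ on $U_2\setminus U_0$, and let $\Sigma$ be its diagonal part, whose diagonal entries are at least $\theta$. Write
$$\Sigma^{-1/2}S'\Sigma^{-1/2}=I-B .$$
Then $B\ge0$ has zero diagonal, and at most one of its eigenvalues exceeds $1$. Inequality (9) with $\kappa=\|\psi\|_1$ gives $\psi^TS\psi\ge-(m_2/m_1)\|\psi\|^2$ for $\psi\ge0$. Applying this to $\Sigma^{-1/2}$ times a Perron vector of $B$ gives $\lambda_{\max}(B)\le1+m_2/(\theta m_1)$.

The vectors of $V'$ that vanish on $U_0$ form a space of dimension $k\ge\dim V-O(\theta n)$. On this space the map $g\mapsto g_2$ is injective, and (8) gives
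$$g_2^TSg_2\le g^THg\le o(1)\|g\|^2\le o(1)\,\theta^{-3}\,g_2^T\Sigma g_2 .$$
By the min-max principle, $B$ has at least $k$ eigenvalues that are at least $1-o(1)$.

Since $B$ is nonnegative with zero diagonal, $\operatorname{tr}(B^3-3B)\ge0$. The polynomial $\lambda^3-3\lambda$ equals $-2$ at $\lambda=1$ and is at most $2$ for all $\lambda\le1$. The largest eigenvalue contributes $O_\theta(1)$ to the trace, so
$$0\le O_\theta(1)-(2-o(1))k+2(m_2-k).$$
Thus $k\le m_2/2+o(n)$. With (5), this gives $u_1+u_2-1\le u_2/2+O(\theta)$. Letting $\theta\to0$ completes the proof. ∎

### 6.5 Proof of Theorem 5

The lower bound follows from Theorem 2 and Fact 1. The upper bound follows from Lemma 1 and Example B with $m=\lfloor(2-\sqrt2)n\rfloor$. If $L\ge\log C$, take all weights and biases to be zero. Use Example D for two classes, and put the other classes at distinct further points. This gives $n\,b^*(1,L)\le1+o(1)$.

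Since $\operatorname{Acc}\le\bar p_1$, Example B also gives the upper bound on the accuracy. For the lower bound, let $P,Q$ be arbitrary, and let $P_\tau,Q_\tau$ be their convolutions with $\mathcal N(0,\tau^2I)$. These have no atoms, so Section 6.2 gives $p_1(P_\tau,Q_\tau)\ge(1-o(1))/n$, uniformly in $P$, $Q$ and $\tau$.

It remains to check that $p_1(P_\tau,Q_\tau)\to\operatorname{Acc}(P,Q)$ as $\tau\to0$. Condition on the three unperturbed points. A strict comparison is preserved with probability tending to $1$. If all three points coincide, symmetry makes the perturbed comparison fair. For any other tie, the term of order $\tau$ in $D^--D^+$ is a nondegenerate centred Gaussian, so the comparison is fair in the limit. Dominated convergence completes the proof. ∎
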